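# The Directional Bias of Stochastic Gradient Descent Points to a Few Training Examples in Kernel Regression Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the direction in which Stochastic Gradient Descent (SGD) approaches the interpolant in kernel regression, when the Gram matrix is diagonally dominant with a constant diagonal. Earlier results suggest alignment with an extreme eigenvector. We prove that, except at very small step-sizes, SGD aligns with no fixed direction. Instead, its training loss condenses on a bounded number of random training examples.

With $n$ examples, off-diagonal entries of size $\tau$ and step-size $\eta$, the ranked shares of the loss follow the Poisson–Dirichlet law with parameter $p/2$, where $p=\log n/\log(\eta/\tau)$. This limit is exact for vanishing step-sizes, and holds up to an explicit bounded factor for constant step-sizes other than $1$ and $2$. The same exponent gives the exact almost sure convergence rate, which is strictly faster than the rate in expectation.

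For the bilinear kernel in dimension $d\gg n$, SGD stops imitating Gradient Descent (GD) at $\eta\approx\sqrt{n/d}$. Above this threshold, its excess estimation error is half that of GD at the same training loss.

## 1 Introduction

When a model can interpolate its training data, SGD and GD often converge to the same solution. They can still approach it from different directions. This preference is called the directional bias, and it decides how good an estimator is when training stops at a given loss.

Luo, Huo and Mei [1] study the directional bias in kernel regression with a diagonally dominant Gram matrix. They show that GD converges along the eigenvector of the smallest eigenvalue, while a two-stage SGD can be stopped near the eigenvector of the largest one. Their SGD result needs a gap between the two largest diagonal entries. There is no such gap for a translation invariant kernel, or for an inner product kernel on normalized data. This includes all the examples offered in [1] to justify diagonal dominance, for which the admissible range of step-sizes is empty.

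In this paper, we treat this constant-diagonal case. The answer is not spectral. Sampling with replacement visits some examples less often than others, and at late times a few of them carry almost all of the loss. We find the law of their shares and the resulting speed of convergence.

Earlier work on the direction of SGD falls into two groups. The first uses a gap between the norms of the examples [1, 2]. The second studies moments of the error. The mean error follows GD, so it aligns with the smallest singular vector [3, 4]. The mean square error governs the classical convergence rate [5], and it describes the high-dimensional limit over a bounded number of epochs [6]. Agaskar, Wang and Lu [7] observed that a typical run of the randomized Kaczmarz method is faster than its mean square, and approximated the typical rate by a non-rigorous method. To our knowledge, neither this rate nor the law of the direction has been determined before for a nontrivial class of large kernel Gram matrices.

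The closest mathematics comes from disordered systems.

- Condensation in sums of random exponentials is the freezing transition of the random energy model [8, 9].
- Our final Poisson approximation follows an idea from competing particle systems [10].
- Fractional moments, and the passage from a gap in growth rates to localization, come from directed polymers [11, 12].
- Poisson limits and a natural fractional norm appear for polymers on the complete graph with heavy-tailed weights [13].
- Physicists have studied related models of growth with redistribution [14, 15].

In those models the coordinates are independent or interact positively. Here they interact through a fixed matrix with arbitrary signs, so contributions can cancel. The heavy tail is also produced by the dynamics rather than assumed.

**Our contributions** are threefold.

1. We find the late-time law of the SGD direction, for any labels and initialization (Theorem 1). Condensation itself needs only an operator norm bound (Theorem 2).
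2. We compute the almost sure convergence rate (Theorem 4).
3. For the bilinear kernel, we locate the step-size at which SGD departs from GD, and compute the gain in estimation error (Theorems 3 and 5).

**Organization.** Section 2 sets up the problem, Section 3 states the results, and Section 4 discusses their scope. All proofs are in the appendix.

## 2 Problem Formulation

Subsection 2.1 recalls the model, Subsection 2.2 gives the algorithms, and Subsection 2.3 states the assumptions with examples.

### 2.1 Kernel Regression

Given data $(x_i,y_i)_{i\le n}$ with Gram matrix $K$, we fit $f=\sum_i\alpha_iK(x_i,\cdot)$ by minimizing $\frac1{2n}\|K\alpha-y\|_2^2$. For an iterate $\alpha_k$, define the error, the residual and the *loss shares* by
$$b_k=\alpha_k-K^{-1}y,\qquad r_k=Kb_k,\qquad w_{k,i}=r_{k,i}^2/\|r_k\|_2^2 .$$
Write $w_{k,(1)}\ge w_{k,(2)}\ge\cdots$ for the ranked shares, padded with zeros.

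### 2.2 One step SGD/GD update

Let $i_k$ be independent and uniform on $\{1,\dots,n\}$. The SGD of [1] is $\alpha_{k+1}=\alpha_k-\eta r_{k,i_k}Ke_{i_k}$. SGD in the reproducing kernel Hilbert space, which is the relaxed randomized Kaczmarz method, is $\alpha_{k+1}=\alpha_k-\eta r_{k,i_k}e_{i_k}$. Both have the form
$$r_{k+1}=r_k-\eta\, r_{k,i_k}Ge_{i_k},\qquad G=K^\kappa,\tag{1}$$
with $\kappa=2$ and $\kappa=1$ respectively. All our results hold for both.

The GD update is $b_{k+1}=(I-\frac{\eta}{n}K^2)b_k$.

### 2.3 Assumptions and Notations

We consider a sequence of problems with $n\to\infty$. Throughout, $K_{ii}=1$ and $F=K-I$.

**Assumption 1 (Step-size).** The step-size $\eta=\eta_n>0$ converges to a limit in $[0,\infty)\setminus\{1,2\}$.

**Assumption 2 (Diagonally dominant Gram matrix).** There are a constant $p\in(0,2)$ and a sequence $\tau$ with $\tau/\eta=n^{-1/p+o(1)}$ such that:

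- (a) $|K_{ij}|\le\tau$ for all $i\ne j$.
- (b) Every column has at least $n^{1-o(1)}$ off-diagonal entries of modulus at least $n^{-o(1)}\tau$, uniformly over the columns.
- (c) If $p\ge1$, then $\|F\|\le n^{1/2+o(1)}\tau$.

**Remark 1.** The matrix is deterministic and its signs are arbitrary. Part (a) is the assumption of [1], and part (b) says that $\tau$ is the true order of the entries. Part (c) is not needed when $n\tau/\eta$ is polynomially small.

**Proposition 1.** Let $d=n^{a+o(1)}$ with $a>1$, and let $\eta=n^{-\beta+o(1)}$. In each row below, Assumption 2 holds on an event of probability tending to one, provided that $1/p$ is in the stated range.

| Data | Kernel | $1/p$ | Range |
|---|---|---|---|
| uniform on $S^{d-1}$ | $\langle x,x'\rangle$ | $a/2-\beta$ | $>1/2$ |
| uniform on $S^{d-1}$ | $\langle x,x'\rangle^m$ | $ma/2-\beta$ | $>1$ |
| uniform on $S^{d-1}$ | $\exp(-c\log n\,\Vert x-x'\Vert_2^2)$ | $2c-\beta$ | $>1$ |
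| normalized $N(\pm\nu,I_d)$, $\Vert\nu\Vert_2^2\le\sqrt d$ | $\langle x,x'\rangle$ | $a/2-\beta$ | $>1$ |

The last row includes a standard benign overfitting regime. There the interpolant classifies new points with vanishing error once $n\|\nu\|_2^4/d\to\infty$ [16].

**Notations.** Put $\rho=|1-\eta|$ and $\ell=-\log\rho$, so that $|\ell|\asymp\eta$. The eigenvalues of $K$ are $\gamma_1\ge\dots\ge\gamma_n$. We write $\|\cdot\|$ for the operator norm, and $\|x\|_q=(\sum_i|x_i|^q)^{1/q}$ for every $q>0$. For fixed $n$, $\overline{f_k}$ and $\underline{f_k}$ are the upper and lower limits of $\frac1k\sum_{j<k}f_j$.

Let $\Gamma_1<\Gamma_2<\cdots$ be the points of a unit rate Poisson process on $(0,\infty)$. The Poisson–Dirichlet law $\mathrm{PD}(p/2)$ is the law of the sequence
$$V_j=\Gamma_j^{-2/p}\Big/\sum_m\Gamma_m^{-2/p},\qquad j\ge1 .$$
It satisfies $E\sum_jV_j^2=1-p/2$ [17].

## 3 Main result

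Subsection 3.1 describes the direction of SGD. Subsection 3.2 gives the consequences for the convergence rate and the estimation error. The initial residual $r_0\neq0$ is always arbitrary.

### 3.1 Directional bias

**Theorem 1 (Directional bias of SGD with moderate step-size).** Suppose that Assumptions 1 and 2 hold, and let $k=k_n$ satisfy $\eta^2k/(n\log n)\to\infty$.

(a) The loss shares can be coupled with $V\sim\mathrm{PD}(p/2)$ so that
$$e^{-4|\ell|}V_j-\varepsilon_j\le w_{k,(j)}\le e^{4|\ell|}V_j+\varepsilon_j\quad\text{for all }j,$$
where $\varepsilon_j\ge0$ and $\sum_j\varepsilon_j\to0$ in probability. In particular, if $\eta\to0$, the ranked shares converge in law to $\mathrm{PD}(p/2)$, in the topology of the $1$-norm.

(b) For every deterministic sequence of unit vectors $g$, we have $\langle g,b_k\rangle/\|b_k\|_2\to0$ in probability. This applies in particular to any eigenvector of $K$.

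**Remark 2.** By (a), a number of examples that does not grow with $n$ carries 99% of the loss with probability at least 0.99. By (b), the direction of the mean error found in [3, 4] does not describe a typical run here. There is no upper limit on $k$. Since $r_0$ is arbitrary, the theorem also applies to the last stage of any step-size schedule.

**Remark 3.** Informally, an example with a large residual leaks a fraction $\tau/\eta$ of it into each of the others. These residuals then perform nearly independent multiplicative random walks, and the largest takes over after about $\eta^{-2}\log n$ epochs. The exponent $p$ is the one for which the leak and its source have the same $p$-norm: $n(\tau/\eta)^p=1$.

Condensation persists without any assumption on individual entries.

**Theorem 2 (Condensation for every nearly diagonal Gram matrix).** Suppose that Assumption 1 holds and $\|F\|\le\eta\, n^{1/2-1/p+o(1)}$ for some $p\in(0,2)$. Then almost surely
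$$\underline{\textstyle\sum_iw_{k,i}^2}\ \ge\ \frac{2\min(1,\rho^2)}{(1-\rho^2)^2}\Big[\frac2p(1-\rho^p)-(1-\rho^2)\Big]-o(1).$$

The right side has a positive limit. If $\eta\to0$, this limit is $1-p/2$, which is the Poisson–Dirichlet value.

Some condition comparing $\eta$ with $\|F\|$ is necessary, as the next result shows.

**Theorem 3 (Directional bias of SGD with small step-size).** Consider the bilinear kernel on uniform data from $S^{d-1}$. Suppose that $\theta:=\sqrt{n/d}\to0$ and $\eta=o(\theta)$. On an event of the data with probability tending to one, almost surely
$$\overline{r_k^TKr_k/\|r_k\|_2^2}\le\gamma_n+o(\theta),\qquad \overline{\max\nolimits_iw_{k,i}}=o(1).$$

Here the spectrum has width $(4+o(1))\theta$, so SGD moves to its lower edge, as GD does. Theorem 1 applies once $\eta/\theta$ is a positive power of $n$. The threshold between the two biases is therefore $\sqrt{n/d}$, up to a factor $n^{o(1)}$.

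### 3.2 Effect of directional bias

**Theorem 4 (Almost sure convergence rate).** Under Assumptions 1 and 2, almost surely,
$$\limsup_{k\to\infty}\Big|\frac nk\log\|r_k\|_2^2+\frac2p\big(1-|1-\eta|^p\big)\Big|=o(\eta^2).$$

**Remark 4.** The expected loss decays at rate $1-\rho^2+o(\eta^2)$ per epoch. For exactly orthogonal data, the almost sure rate is $-\log\rho^2$. The rate in Theorem 4 lies strictly between them. For example, take the bilinear kernel with $d=n^2$ and $\eta=1/2$. The rate is then $1$, against $0.75$ in expectation and about $1.39$ for orthogonal data.

We measure generalization as in [1]. In the realizable setting, the estimation error in the Hilbert norm is $\Delta=b^TKb$. Its minimum over estimators with the same training loss is $\Delta^*=\|Kb\|_2^2/\gamma_1$. Let $\mathcal R_k=\Delta/\Delta^*$ at step $k$.

**Theorem 5 (Generalization performance).** Consider the bilinear kernel on uniform data from $S^{d-1}$, with $\theta=\sqrt{n/d}\to0$. The following hold on an event of the data with probability tending to one.

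- GD with $\eta<n/\gamma_1^2$ has $\lim_k\mathcal R_k=1+4\theta+o(\theta)$, unless $b_0$ is orthogonal to the bottom eigenspace.
- SGD with $\eta=o(\theta)$ has $\overline{|\mathcal R_k-1-4\theta|}=o(\theta)$ almost surely.
- SGD with $d,\eta$ as in the first row of Proposition 1, and $\eta,k$ as in Theorem 1, has $(\mathcal R_k-1)/\theta\to2$ in probability.

Thus a moderate step-size does help SGD to generalize without a gap on the diagonal. It removes exactly half of the excess $\Delta-\Delta^*$ of GD.

## 4 Discussion and Further Work

**Implication to the SGD scheme.** In [1, 2], a step-size is moderate when it overshoots on the example of largest norm. For normalized kernels, SGD already departs from GD at a vanishing step-size. The cause is sampling with replacement, which makes the visit counts unequal.

**Implication to per-example losses.** In this model, a large late-time loss does not mark an example as hard or mislabeled. By Theorem 1(b), any given example has a vanishing share, whatever the labels are.

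**Limitations.** For constant step-sizes, Theorem 1(a) identifies the law only up to a bounded factor, because the log-residuals move on a lattice. The step-sizes $1$ and $2$, the critical window $\eta=n^{o(1)}\theta$, and Gram matrices with large eigenvalues are not covered. The gain in Theorem 5 is of order $\theta$, since all directions are nearly equivalent when $K$ is close to $I$. The results are asymptotic, and we report no experiments.

## Appendix A. Gram Matrices of Some Popular Kernels

This section proves Proposition 1. We write "whp" for "with probability tending to one".

Let $W$ be the Gram matrix of $n$ independent $N(0,I_d/d)$ vectors, with $\theta=\sqrt{n/d}\to0$. The empirical spectral law of $(W-I)/\theta$ converges to the semicircle law $\mathrm{sc}$ on $[-2,2]$ [18], and whp its norm is at most $2+o(1)$ [19].

By orthogonal invariance, each diagonal entry of a polynomial in this matrix is a quadratic form in a uniform unit vector. Concentration on the sphere puts all these entries within $o(1)$ of the normalized trace. Normalizing the vectors turns $W$ into the bilinear Gram matrix $K$, and changes it by $O(\sqrt{\log n/d})=o(\theta)$ in norm. By polynomial approximation, $A=F/\theta$ satisfies, in probability,
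$$\|A\|\to2,\qquad\max_i\Big|\phi(A)_{ii}-\int\phi\,d\,\mathrm{sc}\Big|\to0\quad\text{for every continuous }\phi.\tag{2}$$
In particular, $\gamma_1=1+2\theta+o(\theta)$ and $\gamma_n=1-2\theta+o(\theta)$.

For spherical data, whp $\max_{i\ne j}|\langle x_i,x_j\rangle|\le C\sqrt{\log n/d}$. Given $x_j$, the events $\langle x_i,x_j\rangle\ge d^{-1/2}$ are independent, with probabilities bounded below. Hoeffding's inequality and a union bound give part (b) in the first two rows, and (2) gives part (c) in the first. In the third row, all off-diagonal entries equal $n^{-2c}(1+o(1))$.

In the last row, $K_{ij}=(\pm\langle\nu,x_j\rangle+\langle g_i,x_j\rangle)/\|g_i\pm\nu\|_2$, with standard Gaussian $g_i$. Whp all the denominators are $(1+o(1))\sqrt d$ and all $|\langle\nu,x_j\rangle|\le2$. Given $x_j$, the $\langle g_i,x_j\rangle$ are independent standard normals, so the same argument applies. ∎

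## Appendix B. Lemmas

This section passes to continuous time and proves three estimates.

**Conventions.** Let $L=\log n$. "Whp $X\le n^{o(1)}Y$" means that $P(X\le n^\epsilon Y)\to1$ for every $\epsilon>0$. Each statement is proved for an arbitrary deterministic sequence of starting vectors. It is therefore uniform in the starting vector, and can be restarted at any deterministic time. We pass to subsequences freely.

**Continuous time.** Give the indices independent Poisson clocks $N_i$ of rate $\ell^{-2}$, and apply (1) with index $i$ whenever $N_i$ rings. The successive indices are i.i.d. uniform and independent of $N=\sum_iN_i$. Put
$$u(t)=e^{t/\ell}r_{N(t)}=M_tu(0).$$
If $G$ is replaced by $I$, the matrix $M_t$ becomes $D_t=\mathrm{diag}(\xi_i(0,t))$, where
$$\xi_i(s,t)=e^{(t-s)/\ell}(1-\eta)^{N_i(t)-N_i(s)}.$$
The walk $X_i(t)=\log|\xi_i(0,t)|=t/\ell-\ell N_i(t)$ has mean $0$ and variance $t$. Moreover,
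$$Ee^{zX_i(t)}=e^{t\psi_n(z)},\quad\psi_n(z)=\frac{e^{-\ell z}-1+\ell z}{\ell^2},\qquad E\xi_i(0,t)=e^{\mu t},\quad\mu=\frac{\ell-\eta}{\ell^2}=O(1).$$
By Assumption 1, $\psi_n$ and its derivatives converge locally uniformly. The limit $\psi$ has $\psi''>0$ and $\psi(0)=\psi'(0)=0$. Define
$$J(z)=z\psi'(z)-\psi(z),\qquad v=\psi(p)/p>0,\qquad T=L/J(p).$$
For $z>0$ we have $J(z)>0$, $J'(z)>0$ and $(\psi(z)/z)'=J(z)/z^2$.

Let $Q_z$ be the law with density $e^{zX_i(t)-t\psi_n(z)}$. Under $Q_z$, the count $N_i(t)$ is Poisson with mean $t\rho^z/\ell^2$. By Chernoff's bound, $X_i(t)/t$ concentrates at $\psi'(z)$, with exceptional probability exponentially small in $t$. Tilting with a parameter slightly below $z$ shows that, for all $z,\epsilon>0$, there is $c>0$ with
$$P\big(X_i(t)\ge(\psi'(z)-\epsilon)t\big)\ge e^{-t(J(z)-c)}\quad\text{for all large }n,t.\tag{3}$$

**The coupling.** Put $p^*=1$ if $p<1$, and $p^*=2$ otherwise. Assumption 2 gives
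$$\|Fx\|_2\le n^{o(1)}\sigma\eta\|x\|_{p^*},\qquad\sigma=n^{1/2-1/p}.\tag{4}$$
Hence $\|F\|/\eta\le n^{1/p^*-1/p+o(1)}\to0$. The hypothesis of Theorem 2 is (4) with $p^*=2$. This section uses only (4).

For a unit vector $r$, write $\|r-\eta r_iGe_i\|_2^2=1+\delta_i$. Expanding the square gives
$$\sum_i\big|\delta_i+(1-\rho^2)r_i^2\big|\le C\eta\|F\|=o(\eta^2).\tag{5}$$
In particular, $1+\delta_i$ is bounded away from $0$ and $\infty$, so the residual never vanishes.

For a fixed index $j$, let $\widetilde M_t$ be the evolution with $G$ replaced by $\widetilde G=I+\kappa Fe_je_j^T$. In this system, only example $j$ influences the others.

**Lemma 1 (One unit of time).** For $t\le1$,
$$E\|(M_t-D_t)u\|_2^2+E\|(\widetilde M_t-D_t)u\|_2^2\le n^{o(1)}\sigma^2\|u\|_{p^*}^2,$$
$$E\|(M_t-\widetilde M_t)e_j\|_2^2\le n^{o(1)}\sigma^2\|F\|^2/\eta^2 .$$

*Proof.* Run two systems with the same clocks and starting vector, with matrices $G_1$ and $G_2$, where $\|G_1-I\|\le\eta$. Let $\tilde u$ be the second trajectory, let $\omega$ be the first minus the second, and let $B=G_1-G_2$. A ring of clock $i$ changes $\omega$ by $-\eta(\omega_iG_1e_i+\tilde u_iBe_i)$. So the drift of $\|\omega\|_2^2$ is
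$$2\mu\|\omega\|_2^2-\frac{2\eta}{\ell^2}\big(\omega^T(G_1-I)\omega+\omega^TB\tilde u\big)+\frac{\eta^2}{\ell^2}\sum_i\|\omega_iG_1e_i+\tilde u_iBe_i\|_2^2 .$$
Gronwall's inequality gives
$$E\|\omega(t)\|_2^2\le C\sup_{s\le1}E\Big[\eta^{-2}\|B\tilde u(s)\|_2^2+\sum_i\tilde u_i(s)^2\|Be_i\|_2^2\Big].\tag{6}$$

First take $G_2=I$, with $G_1=G$ or $\widetilde G$. Then $B$ satisfies the bound (4), and $E\|D_su\|_{p^*}^2\le C\|u\|_{p^*}^2$. This proves the first claim.

Next take $G_1=G$ and $G_2=\widetilde G$, started at $e_j$. Then $\tilde u(s)=\xi_j(0,s)e_j+\varphi(s)$, where $\varphi_j=0$. The first claim gives $E\|\varphi(s)\|_2^2\le n^{o(1)}\sigma^2$. Also $\|B\|\le C\|F\|$ and $Be_j=(\kappa-1)F^2e_j$. Substituting in (6) and using (4) proves the second claim. ∎

**Lemma 2 (Logarithmic time).** Fix $q\in(p,p^*)$ and put $\chi=1/p-1/q$. For integers $t=O(L)$, whp
$$\|M_tu\|_p\le n^{o(1)}e^{vt}\|u\|_p,\tag{7}$$
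$$\|(M_t-D_t)u\|_q\le n^{-\chi+o(1)}e^{t\psi(q)/q}\|u\|_q,\tag{8}$$
$$\|(M_t-\widetilde M_t)e_j\|_q\le n^{-2\chi+o(1)}e^{t\psi(q)/q}.\tag{9}$$

*Proof.* We have $\|x\|_q\le n^{1/q-1/2}\|x\|_2$, $\|u\|_{p^*}\le\|u\|_q$ and $\|F\|/\eta\le n^{-\chi+o(1)}$. Lemma 1 and Jensen's inequality therefore give
$$E\|(M_1-D_1)u\|_q^q\le n^{-q\chi+o(1)}\|u\|_q^q,\qquad E\|(M_1-\widetilde M_1)e_j\|_q^q\le n^{-2q\chi+o(1)}.\tag{10}$$
The quantity $(E\|\cdot\|_q^q)^{1/\max(1,q)}$ obeys the triangle inequality, and $E\|D_1u\|_q^q=e^{\psi_n(q)}\|u\|_q^q$. Since the unit intervals are independent, for every integer $t$,
$$E\|M_tu\|_q^q\le\big(e^{\psi(q)}+o(1)\big)^t\|u\|_q^q .\tag{11}$$
To get (7), use Markov's inequality and $\|x\|_q\le\|x\|_p\le n^\chi\|x\|_q$, then let $q\downarrow p$.

Write $M_{(s,t]}$ for the evolution over $(s,t]$. Then
$$M_t-D_t=\sum_{s=1}^tM_{(s,t]}\big(M_{(s-1,s]}-D_{(s-1,s]}\big)D_{s-1}.$$
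There are $n^{o(1)}$ terms, each with three independent factors. So (10) and (11) give
$$E\|(M_t-D_t)u\|_q^q\le n^{-q\chi+o(1)}e^{t\psi(q)}\|u\|_q^q,\tag{12}$$
which implies (8). The same proof gives (12) for $\widetilde M$.

For (9), telescope $M_t-\widetilde M_t$ in the same way. The middle factor acts on $\widetilde M_{s-1}e_j=\xi_j(0,s-1)e_j+\varphi$. On $e_j$ it gains $n^{-2q\chi}$, by (10). On $\varphi$ it agrees with $M_{(s-1,s]}-D_{(s-1,s]}$, because $\varphi_j=0$, and so gains $n^{-q\chi}$. The vector $\varphi$ supplies a second factor $n^{-q\chi}$, by (12) for $\widetilde M$. Markov's inequality finishes the proof. ∎

The next lemma says that the input received from example $j$ cannot be cancelled by any initial value.

**Lemma 3 (No cancellation).** For $i\ne j$ and $a\in\mathbb R$, put
$$h(t)=\eta^2\int_0^t\xi_j(0,s-)\,dN_j(s),\qquad Z(t)=a\,\xi_i(0,t)+\int_0^t\xi_i(s,t)\,dh(s).$$
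For each $\epsilon>0$ there are constants $s_0,c_0>0$ with the following property. For large $n$ there is an event $\Omega$, determined by $N_j$, with $P(\Omega)\ge1-\epsilon$, on which
$$P\big(|Z(t)|\ge c_0e^y\mid N_j\big)\ge c_0P\big(X_i(t-s_0)\ge y\big)\quad\text{for all }a,\ y,\ t\ge s_0 .$$

*Proof.* Let $H(t)=\int_0^te^{-\mu s}dh(s)$. We first find $s_0,c,C$ such that, with probability at least $1-\epsilon$,
$$\int_0^{s_0}|dh|\le C,\qquad\inf_a\int_0^{s_0}(a+H(s))^2ds\ge c.\tag{13}$$
This event will be $\Omega$. For any fixed $s_0$, the first bound follows from Markov's inequality. For the second there are two cases.

- Suppose $\lim\eta>0$. Let $s_1<s_2$ be the first two rings of $N_j$. Then $H=0$ on $[0,s_1)$, and $H=\eta^2e^{\eta s_1/\ell^2}\ge\eta^2$ on $[s_1,s_2)$. With probability close to one, both intervals have length bounded below and lie in $[0,s_0]$ for a large $s_0$.
- Suppose $\eta\to0$, and take $s_0=3$. Then $H$ is nondecreasing, and $H(2)-H(1)\ge c\,\eta^2(N_j(2)-N_j(1))\inf_{s\le2}e^{X_j(s)}$. By Kolmogorov's inequality, this is bounded below with probability close to one. So $|a+H|$ is bounded below on $[0,1]$ or on $[2,3]$.

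Now condition on $N_j$, on the event $\Omega$. We have $EZ(t)=e^{\mu t}(a+H(t))$. Jumps of $h$ do not change the variance of $Z$. Since $\psi_n(2)-2\mu=\eta^2/\ell^2$,
$$\frac d{dt}\mathrm{Var}\,Z=\psi_n(2)\mathrm{Var}\,Z+\frac{\eta^2}{\ell^2}(EZ)^2 .$$
As $\psi_n(2)\ge0$ and $H$ is bounded on $[0,s_0]$, (13) gives $\mathrm{Var}\,Z(s_0)\ge c(1+|a|)^2$. Minkowski's inequality gives $\|Z(s_0)\|_{L^4}\le C(1+|a|)$.

For every real $x$, the $L^2$ and $L^4$ norms of $Z(s_0)-x$ are therefore comparable and bounded below. By the Paley–Zygmund inequality, $P(|Z(s_0)-x|\ge c_0)\ge c_0$.

Finally, $Z(t)=\xi_i(s_0,t)(Z(s_0)-x)$, where $x$ and $\xi_i(s_0,t)$ depend only on the increments of $N_i$ after $s_0$. Conditioning on these increments proves the lemma. ∎

## Appendix C. Directional bias of SGD with moderate step-size

This section proves Theorem 1. Lemma 4 shows that a large coordinate produces a new one after time about $T$. Lemma 5 iterates this to match the upper bound (7). Lemma 6 turns the matching bounds into a Poisson limit.

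Fix $q\in(p,p^*)$ with $J(q)\le\frac32J(p)$, and put $\chi=1/p-1/q$. Since $\psi(q)/q-v=\int_p^qJ(z)z^{-2}dz\le J(q)\chi$,
$$e^{t\psi(q)/q}\le e^{vt}\,n^{3\chi t/(2T)}.\tag{14}$$

**Lemma 4 (One generation).** There are $\zeta,C>0$ with the following property. Suppose that $\|u\|_p\le n^\zeta\|u\|_\infty$, and that $t=xT+o(L)$ is an integer, where $|x-1|\le\zeta$. Then whp
$$\|M_tu\|_\infty\ge n^{-C(x-1)^2-o(1)}e^{vt}\|u\|_\infty .$$

*Proof.* Assume that $u_j=\|u\|_\infty=1$.

*Step 1: isolating coordinate $j$.* Let $S=\lceil\sqrt L\rceil$. Define $M'$ by resampling the increments of $N_j$ on $[0,S]$, keeping everything else. Given the shared randomness, $M_tu$ and $M'_tu$ are i.i.d. Hence, for every $y$,
$$P(\|M_tu\|_\infty<y)^2\le P(\|M_tu-M_t'u\|_\infty<2y).$$
It is thus enough to prove the lower bound for the difference.

Let $\lambda=\xi_j(0,S)-\xi_j'(0,S)$. By the central limit theorem, whp $|X_j(S)-X_j'(S)|\ge1$ and both walks are $o(L)$. So whp $|\lambda|\ge n^{-o(1)}$. By (8), whp
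$$M_Su-M_S'u=\lambda(e_j+\varphi),\qquad\|\varphi\|_q\le n^{-\chi+\zeta+o(1)} .$$
After time $S$ both systems use the same clocks. Since $S=o(L)$, it remains to prove the lower bound for a deterministic starting vector $e_j+\varphi$ of this form.

*Step 2: the main term.* Let $U=\widetilde M_te_j+D_t\varphi$. For $i\ne j$,
$$U_i=\xi_i(0,t)\varphi_i-\frac{\kappa F_{ij}}\eta\int_0^t\xi_i(s,t)\,dh(s).$$
Given $N_j$, these coordinates are independent. When $F_{ij}\neq0$, $U_i$ is $-\kappa F_{ij}/\eta$ times a variable $Z(t)$ from Lemma 3. By Assumption 2(b), there are $n^{1-o(1)}$ indices with $|F_{ij}|/\eta\ge n^{-1/p-o(1)}$.

Define $z$ by $J(z)=J(p)/x$. Then $tJ(z)=L+o(L)$ and $|z-p|\le C|x-1|$. By Lemma 3 and (3), on $\Omega$ each of these indices satisfies
$$|U_i|\ge n^{-1/p-o(1)}e^{(\psi'(z)-\epsilon)t}$$
with conditional probability at least $n^{-1+c}$, where $c=c(\epsilon)>0$. So with conditional probability tending to one, at least one of them does. Furthermore,
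$$vt+\frac Lp-\psi'(z)t=\frac tp\big[\psi(p)-\psi(z)-(p-z)\psi'(z)\big]+o(L)\le C(x-1)^2L+o(L).$$
Letting $\epsilon\downarrow0$, we find that whp $\|U\|_\infty\ge n^{-C(x-1)^2-o(1)}e^{vt}$.

*Step 3: the remainder.* By (8), (9) and (14), whp
$$\|M_t(e_j+\varphi)-U\|_\infty\le n^{-2\chi+\zeta+\frac32\chi(1+\zeta)+o(1)}e^{vt}.$$
For small $\zeta$, the exponent is below $-C\zeta^2$. The remainder is then negligible compared with $\|U\|_\infty$. ∎

**Lemma 5 (Many generations).** There is $C$ such that, for each large fixed integer $m$, for $t=\lfloor mT\rfloor$, and for every $u\neq0$, whp
$$\|M_tu\|_\infty\ge n^{-C/m}e^{vt}\|u\|_p .$$

*Proof.* Choose $z\in(p,p^*)$ with $1/p-1/z\le1/m$. The ranked moduli of $u$ satisfy $\|u\|_z^z\le(1+L)\max_jj|u|_{(j)}^z$. So, for some $j$, there are $j$ coordinates of modulus at least $n^{-o(1)}j^{-1/z}\|u\|_z$. Along a subsequence, $j=n^{\beta+o(1)}$ with $\beta\in[0,1]$.

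Put $t_1=\lfloor\beta L/J(z)\rfloor\le T$. By (3), whp one of these $j$ coordinates has $X_i(t_1)\ge\psi'(z)t_1-o(L)$. This is trivial if $\beta=0$. Since $\psi'(z)-J(z)/z=\psi(z)/z$, whp
$$\|D_{t_1}u\|_\infty\ge n^{-o(1)}e^{t_1\psi(z)/z}\|u\|_z .$$
By (8) with exponent $z$, the same bound holds for $M_{t_1}u$. As $\psi(z)/z\ge v$ and $\|u\|_z\ge n^{-1/m}\|u\|_p$, whp
$$\|M_{t_1}u\|_\infty\ge n^{-2/m}e^{vt_1}\|u\|_p .$$

Split $[t_1,t]$ into $m$ integer intervals of length $xT+O(1)$, where $|x-1|\le1/m$. Apply Lemma 4 to each in turn. Each application loses a factor $n^{-C/m^2-o(1)}$, so the total loss is at most $n^{-C'/m}$.

By (7) and induction, the ratio of the $p$-norm to the maximum at each endpoint is whp at most $n^{C'/m+o(1)}$. This is below $n^\zeta$ for large $m$, so every application is legitimate. ∎

**Lemma 6 (Independent coordinates).** Let $s=\lfloor T/2\rfloor$. Let $a$ be a deterministic vector with $\|a\|_p=1$, such that whp $\|D_sa\|_\infty\ge n^{-o(1)}e^{vs}$. Then both conclusions of Theorem 1 hold with $D_sa$ in place of $r_k$ and $b_k$.

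*Proof.* Let $Y_i=\log|a_i|+X_i(s)$, and put
$$\Lambda(y)=\sum_iP(Y_i>y),\qquad y_n=\inf\{y:\Lambda(y)\le1\}.$$

*Step 1: the location of $y_n$.* Since $|a_i|\le1$ and $v>0$, Chebyshev's inequality gives
$$\max_iP(Y_i>y)\to0\quad\text{whenever }y=vs+o(L).\tag{15}$$
The hypothesis and independence then force $\Lambda(y)\to\infty$ for some $y=vs-o(L)$. Markov's inequality gives $\Lambda(y)\le e^{s\psi_n(p)-py}$. Hence $y_n=vs+o(L)$.

*Step 2: the shape of $\Lambda$.* If $\lim\eta>0$, let $h=|\ell|$. Otherwise, let $h$ be an integer multiple of $\ell$ that converges to any prescribed positive number. We claim that for each $\epsilon>0$ there is $c>0$ such that, for large $n$, all $y$ and both signs,
$$\Lambda(y\pm h)\le e^{\mp ph+\epsilon}\Lambda(y)+n^{-c}e^{-p(y-vs)}.\tag{16}$$

Write $X=X_i(s)$, so that $P(X=x)=e^{s\psi_n(p)-px}Q_p(X=x)$. Call a possible value $x$ typical if $|x-s\psi_n'(p)|\le\epsilon's$.

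For typical $x$, the corresponding count equals its $Q_p$-mean times $1+O(\epsilon'|\ell|)$. Nearby consecutive Poisson probabilities therefore have ratio $1+O(\epsilon'|\ell|)$. A shift by $h$ changes the count by $h/|\ell|$. So, for small $\epsilon'$,
$$P(X=x)\le e^{\mp ph+\epsilon}P(X=x\mp h).$$
Summing over $i$ and over typical $x>y\pm h-\log|a_i|$ gives the first term of (16). The other values contribute at most
$$\sum_i|a_i|^p\,e^{s\psi_n(p)-p(y\pm h)}\,Q_p(X\text{ is not typical}).$$
The last probability is polynomially small in $n$, which gives the second term.

*Step 3: the Poisson limit.* We have $\Lambda(y_n)\le1<\Lambda(y_n-h)$. By (16), along a subsequence $\Lambda(y_n)\to\Lambda_0\in(0,1]$, and
$$\Lambda(y_n+mh)=\Lambda_0e^{-pmh}+o(1)\quad\text{for each fixed }m\in\mathbb Z .$$
By (15) and the Poisson limit theorem, the counts $\#\{i:Y_i>y_n+mh\}$ have the same joint limit as the counts $\#\{j:\Gamma_j<\Lambda_0e^{-pmh}\}$. We can thus couple the two sequences so that, for each fixed $j$, whp the $j$-th largest value satisfies
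$$\big|Y_{(j)}-y_n-p^{-1}\log(\Lambda_0/\Gamma_j)\big|\le h .\tag{17}$$

*Step 4: the small coordinates.* Iterating (16) gives $\Lambda(y_n-mh)\le(1+m)e^{m(ph+\epsilon)}$ for all $m\ge0$. Take $\epsilon<(2-p)\lim h$. Then
$$E\sum_ie^{2(Y_i-y_n)}\mathbf 1\{Y_i\le y_n-m_0h\}\le\sum_{m\ge m_0}e^{-2mh}\Lambda(y_n-(m+1)h),\tag{18}$$
which tends to zero as $m_0\to\infty$, uniformly for large $n$.

Now exponentiate (17), square and normalize. By (18), the normalizing sum is determined by its leading terms, up to an arbitrarily small error. The numerator and the denominator each lose at most a factor $e^{2h}$. This proves (a) when $h=|\ell|$. When $\eta\to0$, let the limit of $h$ decrease to zero.

For (b), split the coordinates at the level $y_n-m_0h$. The part below it is negligible for large $m_0$, by (17) and (18). By the Cauchy–Schwarz inequality, the part above it contributes at most $(\sum_ig_i^2\mathbf 1\{Y_i>y_n-m_0h\})^{1/2}$ to the normalized inner product. This tends to zero in probability by (15). ∎

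**Proof of Theorem 1.** Let $t=\lfloor\min(\ell^2k/n,L^2)\rfloor$, so that $t/L\to\infty$. By restarting at step $k-\lfloor nt/\ell^2\rfloor$, we may assume that $k=\lfloor nt/\ell^2\rfloor$.

Put $s=\lfloor T/2\rfloor$. Apply Lemma 5 and (7) from time $t-\lfloor mT\rfloor$. Since $m$ is arbitrary, whp
$$\|u(t)\|_\infty\ge n^{-o(1)}e^{vs}\|u(t-s)\|_p .$$
By (8) and (14), whp
$$\|u(t)-D_{(t-s,t]}u(t-s)\|_2\le n^{-\chi/4+o(1)}e^{vs}\|u(t-s)\|_p .$$
So $u(t)$ and $D_{(t-s,t]}u(t-s)$ have asymptotically the same direction.

By Markov's inequality applied to the conditional failure probability, $a=u(t-s)/\|u(t-s)\|_p$ lies whp in a set on which the hypothesis of Lemma 6 holds uniformly. Apply that lemma given $a$. The law of $V$ does not depend on $a$, so both conclusions hold for $u(t)$, and hence for $r_{N(t)}$.

It remains to replace $N(t)$ by $k$. The count $N(t)$ is independent of the indices, and whp $|N(t)-k|\le n^{2/3}/\eta$. For $m\le n^{2/3}/\eta$ and any starting vector, we have $E\|r_m\|_2^2\le(1+C\eta/n)^m\|r_0\|_2^2$ and $Er_m=(I-\eta G/n)^mr_0$. Therefore
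$$E\|r_m-r_0\|_2^2\le Cn^{-1/3}\|r_0\|_2^2 .$$
Condition on $N(t)$, and apply this from step $\min(k,N(t))$. It shows that $r_k$ and $r_{N(t)}$ have asymptotically the same direction. So do $r_k$ and $b_k$, because $\|K-I\|\to0$. ∎

## Appendix D. Directional bias of SGD with small step-size

This section proves Theorem 3. Fix small $\beta,\zeta>0$. Let $\Pi$ and $\Pi'$ be the spectral projections of $A=F/\theta$ on $(-\infty,-2+\beta]$ and $(-2+2\beta,\infty)$. By (2), whp $\min_i\Pi_{ii}\ge c_0$ for some $c_0=c_0(\beta)\in(0,1)$. Define
$$m(r)=\frac{\|\Pi r\|_2^2}{\|r\|_2^2},\qquad m'(r)=\frac{\|\Pi'r\|_2^2}{\|r\|_2^2},\qquad f=\phi\circ m,\qquad\phi(x)=\int_0^x(s+\zeta)^{-c_0/4}ds .$$
The function $f$ is bounded. Near the unit sphere, its first three derivatives are bounded independently of $n$.

For a unit vector $r$, we have $m(r+xe_i)=m+m_1x+m_2x^2+O(x^3)$, where
$$m_1=2\langle\Pi r-mr,e_i\rangle,\qquad m_2=\Pi_{ii}-m-2r_im_1 .$$
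Thus $|m_1|\le2\sqrt m$ and $m_2\ge c_0-5\sqrt m$. The coefficient of $x^2$ in $f(r+xe_i)$ satisfies
$$\phi'm_2+\tfrac12\phi''m_1^2\ge\phi'(m)\big(\tfrac{c_0}2-5\sqrt m\big)\ge\tfrac{c_0}2\phi'(m)-5 .$$
The spectra of $G$ on the ranges of $\Pi$ and $\Pi'$ are at distance at least $\beta\theta$. Hence
$$-\nabla m\cdot Gr=2\big(m\,r^TGr-r^T\Pi Gr\big)\ge2\beta\theta\,mm' .$$
Since $\phi'\ge1/2$, $\|G-I\|\to0$ and $\eta\to0$, Taylor's formula gives
$$\eta^{-2}\sum_i\big[f(r-\eta r_iGe_i)-f(r)\big]\ge\frac{\beta\theta}\eta\,mm'+\frac{c_0}2\phi'(m)-5-o(1).$$

As $f$ is bounded, the left side has time average zero almost surely, by the strong law for martingales. It follows that $\overline{mm'}\le6\eta/(\beta\theta)$, and that the event $m\le\zeta$ has upper frequency at most $12c_0^{-1}(2\zeta)^{c_0/4}$. Therefore
$$\overline{m'}\le\frac{6\eta}{\beta\theta\zeta}+\frac{12}{c_0}(2\zeta)^{c_0/4}.$$
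Letting $n\to\infty$ and then $\zeta\downarrow0$ gives $\overline{m'}=o(1)$.

Finally, for unit $r$,
$$r^TAr\le-2+2\beta+5m',\qquad r_i^2\le2(I-\Pi')_{ii}+2m' .$$
By (2), $\max_i(I-\Pi')_{ii}$ is small when $\beta$ is small. Letting $\beta\downarrow0$ proves both claims. ∎

## Appendix E. Effect of directional bias

This section proves Theorems 4, 2 and 5. By (5), for unit $r$,
$$\sum_i\log(1+\delta_i)=\sum_i\log\big(1-(1-\rho^2)r_i^2\big)+o(\eta^2),\qquad\sum_i\log^2(1+\delta_i)\le C\eta^2 .\tag{19}$$
For fixed $n$, each step changes $\log\|r_k\|_2$ by a bounded amount, and $N(t)\sim nt/\ell^2$ almost surely. So a growth rate $\lambda$ of $\log\|u(t)\|_2$ along equally spaced times corresponds to the rate $2(\ell^2\lambda-\ell)$ for $\frac nk\log\|r_k\|_2^2$. For $\lambda=v+o(1)$, this equals $-\frac2p(1-\rho^p)+o(\eta^2)$.

### E.1 Proof of Theorem 4

By (19), $\log\|u(t)\|_2$ has bounded drift, and its martingale part has a bounded variance rate. Hence $\Xi=t^{-1}\log(\|M_tu\|_2/\|u\|_2)$ is bounded in $L^2$, uniformly in $n$, $u$ and $t\ge1$.

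Take $t=\lfloor mT\rfloor$. The $p$-norm, the $2$-norm and the maximum differ by at most a factor $n^{1/p}$. So (7) and Lemma 5 give $|\Xi-v|\le C/m$ whp. Therefore $|E\Xi-v|\le C/m+o(1)$, uniformly in $u$.

Apply the strong law for martingale differences to consecutive blocks of length $t$. Almost surely, every limiting growth rate lies within $C/m+o(1)$ of $v$. Since $m$ is arbitrary, the theorem follows. ∎

### E.2 Proof of Theorem 2

By (11), Markov's inequality and the Borel–Cantelli lemma, the growth rate of $\log\|u(t)\|_2$ is almost surely at most $\psi(q)/q+o(1)$. Let $q\downarrow p$. Then (19) and the strong law for martingales give
$$\underline{\textstyle-\sum_i\log\big(1-(1-\rho^2)w_{k,i}\big)}\ \ge\ \frac2p(1-\rho^p)-o(\eta^2).$$
For $x$ between $0$ and $1-\rho^2$, we have $-\log(1-x)\le x+x^2/(2\min(1,\rho^2))$. Substituting this, and using $\sum_iw_{k,i}=1$, gives the claim. ∎

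### E.3 Proof of Theorem 5

We have $\mathcal R_k=\gamma_1r_k^TK^{-1}r_k/\|r_k\|_2^2$ and $K^{-1}=I-\theta A+O(\theta^2)$. By (2),
$$\mathcal R_k=1+\theta\Big(2-\frac{r_k^TAr_k}{\|r_k\|_2^2}\Big)+o(\theta).$$
For GD, $b_k=(I-\eta K^2/n)^kb_0$ aligns with the bottom eigenspace, where the quotient is $-2+o(1)$. For SGD with $\eta=o(\theta)$, Theorem 3 gives the same value in time average.

In the last case, fix $\epsilon>0$. By Theorem 1(a), there is a constant $j$ such that, with probability at least $1-\epsilon$ for large $n$, the vector $r_k/\|r_k\|_2$ is within $\epsilon$ of its restriction to its $j$ largest coordinates. The entries of $A$ are at most $n^{-1/2+o(1)}$ in modulus, and $\|A\|\le3$. So the quotient is at most $jn^{-1/2+o(1)}+6\epsilon$ in modulus. It therefore tends to zero in probability. ∎
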